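# Bruck's iteration for Lipschitz monotone maps in Lebesgue spaces: the critical exponent $p=4$, with applications to Hammerstein equations and variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:L_p\to L_p^*$ be a Lipschitz monotone map with a zero. We ask for which $p$ Bruck's regularized iteration converges to the zero of least norm for all nonincreasing acceptably paired parameters. The answer is $1<p\le4$. For $p\ge4$ we find the exact condition relating the steps to the regularization. For Hammerstein equations the corresponding range is $4/3\le p\le4$. The main estimate also shows that, for $p\ge4$, plain mirror descent solves Lipschitz monotone variational inequalities at the rate $N^{-2/p}$.

**Keywords.** Monotone operators, strong convergence, $L_p$ spaces, Hammerstein equations, variational inequalities, $J$-fixed points.

## 1. Introduction

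Let $E$ be a smooth, uniformly convex real Banach space with normalized duality map $J$. A map $A:E\to E^*$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in E$. Minimizers, saddle points and solutions of many integral equations are zeros of such maps. An explicit method for finding a zero is
$$x_{n+1}=J^{-1}(Jx_n-\alpha_nAx_n-\alpha_n\theta_nJx_n),\qquad n\ge1.\tag{1.1}$$
In Hilbert space it is governed by the following result. Acceptably paired sequences are defined in Section 2.

**Theorem 1.1** (Bruck [5]). *Let $A$ be a maximal monotone map on a Hilbert space, with a zero, and let $\{\alpha_n\},\{\theta_n\}$ be acceptably paired. If $\{x_n\}$ and $\{Ax_n\}$ are bounded, then (1.1) converges strongly to the zero of least norm.*

Bello, Uba, Omojola, Onyido and Udeani [4] study (1.1), with Bruck's parameters, for bounded maximal monotone maps on $L_p$, $1<p\le2$. Three observations on this and related work lead to our question.

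- It is remarked in [4], without proof, that a modified result holds for $p>2$.
- The Hammerstein theorem of [4] applies the iteration on $L_p\times L_p^*$. Unless $p=2$, one factor has exponent greater than $2$, so the case $p>2$ is already needed there.
- The results known to us that cover $p>2$, such as those in [2, 7], bound the error of each step by a modulus of convexity or smoothness. This gives an error of order $\alpha_n^{p/(p-1)}$ instead of $\alpha_n^2$, and calls for $\alpha_n^{1/(p-1)}$ to be small compared with $\theta_n$.

That one-step bound is attained even by a plane rotation (Example 3). One might therefore expect Bruck's conditions to fail as soon as $p>2$. For Lipschitz maps and nonincreasing steps, they remain sufficient considerably longer.

**Theorem 1.2.** *Let $1<p<\infty$ and $\dim L_p\ge4$, and consider nonincreasing parameter sequences in $(0,1)$.*

1. *The iteration (1.1) converges to the least-norm zero for every Lipschitz monotone map with a zero, every starting point and all acceptably paired sequences, if and only if $p\le4$.*
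2. *Let $p\ge4$, and keep Bruck's conditions (2.2) and (2.3) below. Then convergence holds for all these maps and starting points if and only if $\alpha_n^{2/(p-2)}/\theta_n\to0$.*
3. *For the Hammerstein iteration of [4] with Lipschitz monotone maps, the analogue of statement 1 holds if and only if $4/3\le p\le4$.*

Thus, for Lipschitz maps, the exponent $1/(p-1)$ improves to $\min\{1,2/(p-2)\}$. Statement 3 covers the value $p=3/2$ used in the experiments of [4]. It also shows that the least-norm conclusion of [4, Theorem 4.4] fails for $p<4/3$. Recent quantitative analyses of the regularized forward step, such as [6], concern Hilbert space.

The idea is to estimate the *sum* of the one-step errors. This sum is a discrete form of $\int\langle dx,Ax\rangle$, and we split it into scales as in Young's theory of integration [17]. The scales are summable for $p<4$. At $p=4$ each scale contributes equally, and monotonicity is used to avoid a logarithmic loss. We sample the scales at independent random times, and use the fact that $A$ is nearly affine on convex combinations of the sampled iterates.

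## 2. Preliminaries

To treat $L_p$ and $L_p\times L_p^*$ together, we work in
$$E=X\times Y,\qquad X=L_p,\quad Y=L_r,\quad 1<r\le2<p<\infty,$$
with norm $(\|\cdot\|_p^2+\|\cdot\|_r^2)^{1/2}$. The measure spaces are arbitrary, and either factor may be $\{0\}$. If $X=\{0\}$, take $p=3$. Put
$$q=\frac p{p-1},\qquad\kappa=\min\Big\{1,\frac2{p-2}\Big\},\qquad\rho=\min\Big\{\frac14,\frac12-\frac1p\Big\}.$$
The map $J$ acts on each factor separately. With $t^{\langle b\rangle}=|t|^b\operatorname{sgn}t$, it is $Jx=\|x\|^{2-p}x^{\langle p-1\rangle}$ on $X$. The letter $C$ denotes constants that may change from line to line.

Nonnegative sequences $\{\alpha_n\},\{\theta_n\}$ with $\theta_n\downarrow0$ are *acceptably paired* [5] if, for some strictly increasing $\{n(i)\}$,
$$\lim_i\sum_{j=n(i)}^{n(i+1)}\alpha_j^2=0,\tag{2.1}$$
$$\liminf_i\ \theta_{n(i)}\sum_{j=n(i)}^{n(i+1)}\alpha_j>0,\tag{2.2}$$
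$$\lim_i\ (\theta_{n(i)}-\theta_{n(i+1)})\sum_{j=n(i)}^{n(i+1)}\alpha_j=0.\tag{2.3}$$
We call them *slowly paired* if (2.2) and (2.3) hold. Unless stated otherwise, **both sequences are nonincreasing and lie in $(0,1)$, and $\theta_n\to0$**.

Suppose $\sum\alpha_n=\infty$, which follows from (2.2). Let $k(1)=1$, and let $k(i+1)$ be the least index with $\theta_{k(i)}\sum_{k(i)\le n<k(i+1)}\alpha_n\ge1$. This quantity is then at most $2$. We call $[k(i),k(i+1)]$ the *$i$-th block*.

**Lemma 2.1.** *The sequences are slowly paired if and only if $\theta_{k(i+1)}/\theta_{k(i)}\to1$. They are acceptably paired if and only if, in addition, $\alpha_n/\theta_n\to0$.*

*Proof.* For both "if" parts take $n(i)=k(i)$.

Conversely, (2.2) and (2.3) give $\theta_{n(j+1)}/\theta_{n(j)}\to1$. Removing the last term from the sum in (2.2) leaves at least half of it. So each late block meets a bounded number of the intervals $[n(j),n(j+1))$, and $\theta_{k(i+1)}/\theta_{k(i)}\to1$.

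Finally, (2.1) and (2.2) give $\alpha_{n(j+1)}/\theta_{n(j)}\to0$. For $n(j+1)\le n\le n(j+2)$ we have $\alpha_n/\theta_n\le\alpha_{n(j+1)}/\theta_{n(j+2)}$, which therefore tends to $0$. ∎

Following Alber [1], let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{2.4}$$
We use (2.4) in place of the inequality $\phi(x,y)\le\|x-y\|^2$ of [4]. The latter fails in $\ell_r^2$, $r<2$, for $y=e_1$, $x=e_1+te_2$ and small $t>0$.

For a closed convex set $\Omega$, the generalized projection $\Pi_\Omega x$ is the point of $\Omega$ with $\langle w-\Pi_\Omega x,J\Pi_\Omega x-Jx\rangle\ge0$ for all $w\in\Omega$.

**Lemma 2.2.**

(a) [16] *On $Y$, $\langle y-y',Jy-Jy'\rangle\ge(r-1)\|y-y'\|^2$.*

(b) [10] *If $\phi(x,x_n)\to0$, then $x_n\to x$.*

(c) [15] *Let $A:E\to E^*$ be continuous and monotone, with a zero, and let $x^*$ be its zero of least norm. For $\theta>0$ the equation $Ay+\theta Jy=0$ has a unique solution $y_\theta$. Moreover $\|y_\theta\|\le\|x^*\|$, and $y_\theta\to x^*$ as $\theta\to0$.*

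The next lemma is a standard estimate for the Mazur map.

**Lemma 2.3.** *For $x,x'$ in the unit ball of $X$, put $z=x^{\langle p/2\rangle}$ and $z'=x'^{\langle p/2\rangle}$. Then*
$$2^{2-p}\|x-x'\|_p^p\le\|z-z'\|_2^2\le\tfrac{p^2}4\langle x-x',Jx-Jx'\rangle .$$

*Proof.* The first inequality holds pointwise. For real $a,b$, the Cauchy–Schwarz inequality applied to $\int_b^a|t|^{p/2-1}dt$ gives
$$(a^{\langle p/2\rangle}-b^{\langle p/2\rangle})^2\le\tfrac{p^2}4(a-b)(a^{\langle p-1\rangle}-b^{\langle p-1\rangle}).$$
This proves the second inequality for unit vectors. In general write $x=su$ and $x'=tv$, with $u,v$ unit vectors and $s,t\in[0,1]$, and compare
$$\|z-z'\|_2^2=(s^{p/2}-t^{p/2})^2+(st)^{p/2}\|u^{\langle p/2\rangle}-v^{\langle p/2\rangle}\|_2^2$$
with $\langle x-x',Jx-Jx'\rangle=(s-t)^2+st\langle u-v,Ju-Jv\rangle$. ∎

The following estimate is known from the theory of enlargements of monotone maps; compare [12].

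**Lemma 2.4.** *Let $A:E\to E^*$ be monotone and $L$-Lipschitz. For a convex combination $\bar z=\sum c_kz_k$,*
$$\Big\|\sum_kc_kAz_k-A\bar z\Big\|^2\le2L\sum_{k,l}c_kc_l\langle z_k-z_l,Az_k-Az_l\rangle .$$

*Proof.* Put $\bar v=\sum c_kAz_k$ and $\Gamma=\sum c_k\langle z_k-\bar z,Az_k\rangle$. Then $\Gamma$ is half the double sum. For $e\in E$,
$$0\le\sum_kc_k\langle z_k-\bar z-e,Az_k-A(\bar z+e)\rangle=\Gamma-\langle e,\bar v-A(\bar z+e)\rangle .$$
Hence $\langle e,\bar v-A\bar z\rangle-L\|e\|^2\le\Gamma$. Take the supremum over $e$. ∎

The exponent $4$ enters through the next lemma. The maximal-function step in its proof follows an idea of Hedberg [9]. Related estimates for fractional powers of Sobolev functions appear in [11].

**Lemma 2.5.** *Let $\{x_i\}_{i\in\mathbb Z}$ lie in the unit ball of $E$, with $\sum_i\langle x_{i+1}-x_i,Jx_{i+1}-Jx_i\rangle\le D$. Let $H\ge2$ be a power of $2$, and let $h$ range over $1,2,4,\dots,H/2$. Let $\epsilon_h$ be uniform random signs and $t_h$ random integers, all independent. Suppose each $t_h$ is uniform on a set of $M$ integers, and all $t_h$ and $t_h+h$ lie in one set $W$ of at most $2M$ integers. Then*
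$$\mathbb E\Big\|\sum_h\epsilon_h\frac{x_{t_h+h}-x_{t_h}}{\sqrt h}\Big\|^2\le CP,\qquad P:=H^{(4/p-1)_+}\Big(\frac DM\Big)^{2/p}+\Big(\frac DM\Big)^{1/2},$$
*where $C$ depends only on $p$ and $r$.*

*Proof.* We may treat the two factors separately. Call the random sum $U$.

*The factor $Y$.* Put $b=(D/M)^{1/2}$. Lemma 2.2(a) gives $\sum_i\|x_{i+h}-x_i\|^2\le Ch^2D$. By Minkowski's inequality,
$$(\mathbb E\|U\|^2)^{1/2}\le C\sum_hh^{-1/2}\min\{1,hb\}\le Cb^{1/2}.$$

*The factor $X$, $p\ne4$.* Put $z_i=x_i^{\langle p/2\rangle}$. Lemma 2.3 gives
$$\sum_i\|z_{i+1}-z_i\|_2^2\le CD,\qquad\sum_i\|x_{i+h}-x_i\|^p\le Ch^2D.$$
Hence
$$(\mathbb E\|U\|^p)^{1/p}\le C(D/M)^{1/p}\sum_hh^{2/p-1/2}\le CH^{(2/p-1/2)_+}(D/M)^{1/p}.$$

*The factor $X$, $p=4$.* Fix a point of the measure space, so that $x_i$ and $z_i=x_i|x_i|$ are real numbers. Put
$$m_i=\sup_{j\ne i}\frac{|z_j-z_i|}{|j-i|},\qquad b_{i,h}=\min\Big\{\frac{x_i^2}h,\frac{hm_i^2}{x_i^2}\Big\},$$
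with $b_{i,h}=0$ if $x_i=0$. Summing two geometric series gives $\sum_hb_{i,h}\le4m_i$. The Hardy–Littlewood maximal inequality gives $\sum_im_i^2\le C\sum_i|z_{i+1}-z_i|^2$.

Suppose $|j-i|=h$ and $|x_j|\le|x_i|$. Then
$$|x_j-x_i|\le2|x_i|,\qquad |x_i|\,|x_j-x_i|\le2|z_j-z_i|\le2hm_i.$$
So $|x_j-x_i|^2/h\le4b_{i,h}$. Therefore $\xi_h=h^{-1/2}(x_{t_h+h}-x_{t_h})$ satisfies $\xi_h^2\le4(b_{t_h,h}+b_{t_h+h,h})$. It follows that
$$\sum_h\mathbb E\xi_h^4\le\frac CM\sum_im_i^2,\qquad\sum_h\mathbb E\xi_h^2\le\frac CM\sum_{i\in W}m_i\le C\Big(\frac1M\sum_im_i^2\Big)^{1/2}.$$
By independence,
$$\mathbb E\Big(\sum_h\epsilon_h\xi_h\Big)^4\le\sum_h\mathbb E\xi_h^4+3\Big(\sum_h\mathbb E\xi_h^2\Big)^2\le\frac CM\sum_i|z_{i+1}-z_i|^2 .$$
Integration over the measure space gives $\mathbb E\|U\|^4\le CD/M$. ∎

## 3. Main result

Throughout, $A:E\to E^*$ is monotone and $L$-Lipschitz. With Section 4.2 in view, we first allow a closed convex constraint set $\Omega$. For $x_n\in\Omega$ put
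$$g_n=Ax_n+\theta_nJx_n,\qquad x_{n+1}=\Pi_\Omega J^{-1}(Jx_n-\alpha_ng_n),\qquad d_n=\alpha_n\langle x_n-x_{n+1},g_n\rangle.\tag{3.1}$$
For $\Omega=E$ this is (1.1). For $w\in\Omega$ we have
$$\langle w-x_{n+1},Jx_{n+1}-Jx_n+\alpha_ng_n\rangle\ge0.$$
Taking $w=x_n$ gives
$$d_n\ge\langle x_{n+1}-x_n,Jx_{n+1}-Jx_n\rangle\ge\tfrac12\phi(x_{n+1},x_n)\ge0.\tag{3.2}$$
The identity
$$2\langle w-x_{n+1},Jx_{n+1}-Jx_n\rangle=\phi(w,x_n)-\phi(w,x_{n+1})-\phi(x_{n+1},x_n)$$
gives
$$\phi(w,x_{n+1})\le\phi(w,x_n)-2\alpha_n\langle x_n-w,g_n\rangle+2d_n\qquad(w\in\Omega).\tag{3.3}$$

**Lemma 3.1.** *Let $x_0,\dots,x_N\in\Omega$ satisfy (3.1), with nonincreasing $\alpha_n\in(0,a]$, $a\le\frac12$, and nonincreasing $\theta_n\in[0,1]$. Put $T=\sum_{n<N}\alpha_n$. Suppose that $\|A0\|\le R$, $\|x_n\|\le R$ for all $n$, $\theta_0T\le2$ and $a^\kappa(1+T)\le1$. Then*
$$\sum_{n<N}d_n\le CR^2\big(a^\kappa(1+T)\big)^\rho,$$
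*where $C$ depends only on $p,r,L$.*

*Proof.* Replacing $A$ by $R^{-1}A(R\,\cdot)$, we may take $R=1$. We may also assume $\alpha_n>a/2$ for all $n$. Indeed, the indices with $\alpha_n\in(2^{-j-1}a,2^{-j}a]$ form an interval, and the bounds for these intervals sum geometrically in $j$.

Let $D=\sum_{n<N}d_n$. Extend the sequence by $x_i=x_0$ for $i<0$ and $x_i=x_N$ for $i>N$, and put $v_i=Ax_i$. Let $H$ be the power of $2$ in $[1/a,2/a)$, and set
$$M=N+2H,\qquad\tau=aM\le4(1+T),\qquad W=\{-2H,\dots,N+H-1\}.$$

*Step 1: splitting into scales.* Define
$$Q_h=\frac1h\sum_{i\in\mathbb Z}\langle x_{i+h}-x_i,v_i\rangle.$$
We have $2\langle x_n-x_{n+1},Jx_n\rangle=\phi(x_{n+1},x_n)+\|x_n\|^2-\|x_{n+1}\|^2$. By (3.2) and summation by parts,
$$\frac Da\le\sum_{n<N}\frac{d_n}{\alpha_n}=-Q_1+\sum_{n<N}\theta_n\langle x_n-x_{n+1},Jx_n\rangle\le|Q_1|+D+\frac12 .$$
Thus
$$D\le a(2|Q_1|+1).\tag{3.4}$$
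Also $|Q_H|\le CM/H\le C\tau$, and a shift of the index gives
$$Q_h-Q_{2h}=\frac1{2h}\sum_i\langle x_{i+2h}-x_{i+h},v_{i+h}-v_i\rangle.\tag{3.5}$$

*Step 2: the monotonicity gaps are small on average.* Put $G_{ij}=\langle x_i-x_j,v_i-v_j\rangle$, so that $0\le G_{ij}\le C$. Summing (3.3) with $w=x_j$ gives
$$2\sum_{0\le i<N}\alpha_i\langle x_i-x_j,v_i\rangle\le4+4\theta_0T+2D.$$
Multiply by $\alpha_j$ and sum over $0\le j<N$. This gives $\sum\alpha_i\alpha_jG_{ij}\le C(1+D)aN$, and hence
$$\sum_{0\le i,j<N}G_{ij}\le C(1+D)N/a.$$
At most $CHM\le CM/a$ further pairs lie in $W\times W$. Therefore
$$\frac1{M^2}\sum_{i,j\in W}G_{ij}\le C\,\frac{1+D}\tau.\tag{3.6}$$

*Step 3: sampling the scales independently.* For $h=1,2,\dots,H/2$, take independent signs $\epsilon_h$ and independent $t_h$, uniform on $\{-2H,\dots,N-1\}$. Put
$$U=\sum_h\epsilon_h\frac{x_{t_h+h}-x_{t_h}}{\sqrt h},\qquad U'=\sum_h\epsilon_h\frac{x_{t_h+2h}-x_{t_h+h}}{\sqrt h},\qquad V=\sum_h\epsilon_h\frac{v_{t_h+h}-v_{t_h}}{\sqrt h}.$$
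By (3.5),
$$Q_1-Q_H=\tfrac M2\,\mathbb E\langle U',V\rangle.\tag{3.7}$$
By (3.2) and Lemma 2.5, both $\mathbb E\|U\|^2$ and $\mathbb E\|U'\|^2$ are at most $CP$.

To bound $V$, let $\sigma=\sum_hh^{-1/2}\le4$ and $c_h=h^{-1/2}/\sigma$. Put $(i_h,j_h)=(t_h+h,t_h)$ if $\epsilon_h=1$, and reverse this pair otherwise. Then
$$U=\sigma\Big(\sum_hc_hx_{i_h}-\sum_hc_hx_{j_h}\Big),\qquad V=\sigma\Big(\sum_hc_hv_{i_h}-\sum_hc_hv_{j_h}\Big).$$
Apply Lemma 2.4 to both convex combinations, and use the Lipschitz bound between them:
$$\|V\|^2\le C\|U\|^2+C\sum_{h\ne k}c_hc_k(G_{i_hi_k}+G_{j_hj_k}).$$
For $h\ne k$ the indices $i_h,i_k$ are independent, and each takes any given value with probability at most $1/M$. The same holds for $j_h,j_k$. So (3.6) gives
$$\mathbb E\|V\|^2\le C\big(P+(1+D)/\tau\big).$$

*Step 4: conclusion.* By (3.4), (3.7) and the Cauchy–Schwarz inequality,
$$D\le C\big(a\tau+\tau P+\sqrt{\tau P(1+D)}\big).$$
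Put $\lambda=a^\kappa\tau\le4$. We have $D/M=Da/\tau$ and
$$\frac2p-\Big(\frac4p-1\Big)_+=\kappa\Big(1-\frac2p\Big).$$
Therefore
$$a\tau+\tau P\le CZ,\qquad Z:=\lambda+D^{2/p}\lambda^{1-2/p}+(D\lambda)^{1/2}.$$
Absorbing the term $\sqrt{ZD}$, we get $D\le C(Z+\sqrt Z)$. Since $Z$ grows sublinearly in $D$, this first gives $D\le C$. Then $Z\le C\lambda^{2\rho}$, and so $D\le C\lambda^\rho$. ∎

For the rest of this section $\Omega=E$, the map $A$ has a zero, and $x^*$ is its zero of least norm. For the sequence (1.1) put $\Phi_n=\phi(x^*,x_n)$ and
$$\delta_i=\Big(\frac{\alpha_{k(i)}^\kappa}{\theta_{k(i)}}\Big)^\rho+\Big(1-\frac{\theta_{k(i+1)}}{\theta_{k(i)}}\Big)+\|y_{\theta_{k(i)}}-x^*\|.$$
The next lemma inserts Lemma 3.1 into Bruck's block argument [5].

**Lemma 3.2.** *There are $\delta_0,C_0>0$, depending only on $E$ and $A$, such that $\delta_i\le\delta_0$ implies*
$$\Phi_{k(i+1)}\le\tfrac12\Phi_{k(i)}+C_0\delta_i,\qquad\Phi_n\le2\Phi_{k(i)}+C_0\delta_i\quad(k(i)\le n\le k(i+1)).$$

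*Proof.* Write $k=k(i)$, $l=k(i+1)$ and $y=y_{\theta_k}$. Let $R$ be the largest of $1$, $\|A0\|$, $\|x^*\|$ and $\|x_k\|,\dots,\|x_l\|$. For $k\le n<l$, monotonicity and (2.4) give
$$\langle x_n-y,g_n\rangle\ge\theta_k\langle x_n-y,Jx_n-Jy\rangle-2R^2(\theta_k-\theta_l)\ge\tfrac12\theta_k\phi(y,x_n)-2R^2(\theta_k-\theta_l).$$
By (3.3),
$$\phi(y,x_{n+1})\le(1-\alpha_n\theta_k)\phi(y,x_n)+4R^2\alpha_n(\theta_k-\theta_l)+2d_n.$$

On this block $1+T\le3/\theta_k$. If $\delta_0\le3^{-\rho}$, Lemma 3.1 applies with $a=\alpha_k$ and gives $\sum d_n\le CR^2\delta_i$. Also $|\phi(y,x_n)-\Phi_n|\le4R\|y-x^*\|$. Iterating the last display, we obtain
$$\max_{k\le n\le l}\Phi_n\le\Phi_k+CR^2\delta_i,\qquad\Phi_l\le e^{-1}\Phi_k+CR^2\delta_i.$$
By (2.4), $R^2\le C(1+\max_{k\le n\le l}\Phi_n)$. For small $\delta_0$, the first inequality therefore gives $R^2\le C(1+\Phi_k)$. Substitute this in both inequalities and decrease $\delta_0$ once more. ∎

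In particular,
$$\sup_i\delta_i\le\delta_0\quad\Longrightarrow\quad\sup_n\Phi_n\le2\Phi_1+5C_0\sup_i\delta_i.\tag{3.8}$$

**Theorem 3.3.** *There is $\gamma>0$, depending only on $E$ and $A$, with the following property. If the sequences are slowly paired and $\ell:=\limsup\alpha_n^\kappa/\theta_n\le\gamma$, then $\{x_n\}$ is bounded for every $x_1$, and $\limsup\Phi_n\le5C_0\ell^\rho$.*

*Proof.* Take $\gamma^\rho=\delta_0/2$. Lemmas 2.1 and 2.2(c) give $\limsup\delta_i\le\ell^\rho$, so Lemma 3.2 applies for all large $i$. Its first inequality gives $\limsup\Phi_{k(i)}\le2C_0\ell^\rho$. Its second gives the stated bound, and boundedness follows from (2.4). ∎

**Theorem 3.4.** *If the sequences are slowly paired and $\alpha_n^\kappa/\theta_n\to0$, then $x_n\to x^*$ strongly for every $x_1$. In particular, if $p\le4$, this holds for all nonincreasing acceptably paired sequences.*

*Proof.* Apply Theorem 3.3 with $\ell=0$, and then Lemma 2.2(b). For $p\le4$ we have $\kappa=1$, and Lemma 2.1 applies. ∎

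For the converse we need a smooth monotone map in which oscillation of one variable pushes another. Fix $\chi\in C^\infty(\mathbb R)$ with $|\chi|\le1$, $0\le\chi'\le1$, and $\chi(s)=s$ for $|s|\le\frac12$. For $\xi$ in $\mathbb R$ or $\mathbb R^2$, and $s\in\mathbb R$, put
$$f(\xi)=\sum_j(1-\cos\xi_j),\qquad B(\xi,s)=\big(\xi+\chi(s+f(\xi))\nabla f(\xi),\ s-\chi(s+f(\xi))\big).\tag{3.9}$$
The Jacobian of $B$ is bounded. Its symmetric part is block diagonal, with blocks
$$I+\chi\nabla^2f+\chi'\nabla f\,\nabla f^{\mathsf T}\ge0,\qquad 1-\chi'\ge0.$$
So $B$ is Lipschitz and monotone. Near the origin its last component equals $-f(\xi)$. Let $S$ denote the rotation of $\mathbb R^2$ through $\pi/2$, and $|\cdot|$ the Euclidean norm.

**Theorem 3.5.** *Let $p\ge4$ and $E=L_p$, with $\dim E\ge4$. There are a Lipschitz monotone $C^\infty$ map $A$ with a zero, and a point $x_1$, such that for all slowly paired sequences*
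$$x_n\to x^*\quad\Longleftrightarrow\quad\alpha_n^{2/(p-2)}/\theta_n\to0 .$$

*Proof.* It suffices to treat $\ell_p^4$. Indeed, let $\iota:\ell_p^4\to L_p$ send the basis to four normalized indicators of disjoint sets. Let $\pi$ be its norm-one left inverse, given by averaging over these sets. Then $J\iota=\pi^*J$. Hence the iteration for $\pi^*A\pi$ started at $\iota x_1$ is $\{\iota x_n\}$, and the least-norm zero is $\iota x^*$.

For $x=(\xi,s,t)\in\mathbb R^2\times\mathbb R\times\mathbb R$ define
$$Ax=\big(B(\xi,s)+(4S\xi,0),\ t-1\big).$$
Every zero has $t=1$, so $x^*=e_4$. Take any $x_1$ with nonzero $\xi$-component. In view of Theorem 3.4, we assume $x_n\to x^*$ and must show $\alpha_n^\kappa/\theta_n\to0$.

Let $\xi_n,\eta_n\in\mathbb R^2$ consist of the first two coordinates of $x_n$ and $Jx_n$, respectively. Then
$$\eta_{n+1}=(1-\alpha_n\theta_n)\eta_n-\alpha_n(4S\xi_n+b_n),\qquad|b_n|\le2|\xi_n|.$$
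The coordinates of $\xi_n$ and $\eta_n$ have the same signs, and their moduli are in the same order. So, if $\xi_n\ne0$, the angle between these vectors is at most $\pi/4$. Taking the inner product with $S\eta_n/|\eta_n|$ gives
$$|\eta_{n+1}|\ge(2\sqrt2-2)\alpha_n|\xi_n|\ge\tfrac12\alpha_n|\xi_n|.$$
In particular $\xi_n\ne0$ for all $n$.

Since $\|x_n\|\to1$, we have $|\eta_n|\le2|\xi_n|^{p-1}$ for large $n$. Hence $|\xi_{n+1}|^{p-1}\ge\alpha_n|\xi_n|/4$. As $\alpha_n$ is nonincreasing, the numbers $r_n=|\xi_n|(\alpha_n/4)^{-1/(p-2)}$ eventually satisfy $r_{n+1}\ge r_n^{1/(p-1)}$. They are therefore bounded away from $0$. Thus $f(\xi_n)\ge c\alpha_n^\kappa$ for some $c>0$ and all large $n$.

The third coordinate $\mu_n$ of $Jx_n$ tends to $0$. For large $n$ it satisfies
$$\mu_{n+1}=(1-\alpha_n\theta_n)\mu_n+\alpha_nf(\xi_n).$$
Summing over the $i$-th block gives
$$c\,\frac{\alpha_{k(i+1)}^\kappa}{\theta_{k(i)}}\le c\sum_{k(i)\le n<k(i+1)}\alpha_n^{1+\kappa}\le4\sup_{n\ge k(i)}|\mu_n|\longrightarrow0.$$
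For $k(i+1)\le n\le k(i+2)$ we have $\alpha_n^\kappa/\theta_n\le\alpha_{k(i+1)}^\kappa/\theta_{k(i+2)}$. By Lemma 2.1 this tends to $0$. ∎

**Corollary 3.6.** *Statements 1 and 2 of Theorem 1.2 hold.*

*Proof.* Combine Theorems 3.4 and 3.5, taking $X=\{0\}$ for exponents at most $2$. For $p>4$, the sequences $\alpha_n=(n+1)^{-1/3}$ and $\theta_n=\alpha_n^\kappa$ are acceptably paired by Lemma 2.1. They violate the condition of Theorem 3.5. ∎

**Remark 1.** Let $\alpha_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$, with $a,b>0$ and $a+b<1$. The block starting at $k$ has length $O(k^{a+b})$, so these sequences are slowly paired. Convergence holds if $b<\kappa a$, and for $p\ge4$ this is also necessary. Bruck's example $\alpha_n=1/n$, $\theta_n=1/\log\log n$ ($n\ge16$) works for every $p$.

## 4. Applications

### 4.1. Application to Hammerstein integral equations

In this subsection $1<p<\infty$. Let $F:L_p\to L_p^*$ and $K:L_p^*\to L_p$ be monotone. As in [4, 7, 8], solutions of $u+KFu=0$ correspond, through $v=Fu$, to zeros of the monotone map
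$$A[u,v]=[Fu-v,\ Kv+u]$$
on $L_p\times L_p^*$. With $J$ the duality map of $L_p$, the iteration (1.1) reads
$$\begin{aligned}u_{n+1}&=J^{-1}\big(Ju_n-\alpha_n(Fu_n-v_n)-\alpha_n\theta_nJu_n\big),\\ v_{n+1}&=J\big(J^{-1}v_n-\alpha_n(Kv_n+u_n)-\alpha_n\theta_nJ^{-1}v_n\big).\end{aligned}\tag{4.1}$$

**Theorem 4.1.** *Let $F,K$ be Lipschitz and monotone, and suppose $u+KFu=0$ has a solution. Let $u^*$ be the solution minimizing $\|u\|^2+\|Fu\|^2$. Then $u_n\to u^*$ and $v_n\to Fu^*$ in each of the following cases.*

(a) *$4/3\le p\le4$, and the sequences are acceptably paired.*

(b) *$s:=\max\{p,q\}>4$, the sequences are slowly paired, and $\alpha_n^{2/(s-2)}/\theta_n\to0$.*

*Proof.* Up to the order of its factors, $L_p\times L_p^*$ is a space of the kind fixed in Section 2. For $p=2$ it is itself an $L_2$ space. Apply Theorem 3.4. ∎

Example 2 shows that neither the interval in (a) nor the exponent in (b) can be improved. Together these results prove statement 3 of Theorem 1.2.

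### 4.2. Application to variational inequality problems

With $\theta_n=0$, the iteration (3.1) is mirror descent. Its classical rate for bounded monotone maps on $L_p$, $p>2$, is $N^{-1/p}$ (compare [14]). For Lipschitz maps, the rate $N^{-2/p}$ is obtained with an extragradient step, as in the $\ell_p$ version [3, Theorem 3.1] of Mirror Prox [13]. For $p\ge4$ that step is not needed.

**Theorem 4.2.** *Let $E=L_p$, $p>2$, and let $A:E\to E^*$ be monotone and $L$-Lipschitz, with $\|A0\|\le R$. Let $\Omega$ be a closed convex subset of the ball of radius $R$ about $0$. Run (3.1) from $x_0\in\Omega$ with $\theta_n=0$ and $\alpha_n=a:=2^{-1/\kappa}N^{-1/(1+\kappa)}$. Then $\bar x=\frac1N\sum_{n<N}x_n$ satisfies*
$$\sup_{w\in\Omega}\langle\bar x-w,Aw\rangle\le C(p,L)\,R^2N^{-\min\{1/2,\,2/p\}}.$$

*Proof.* We have $a\le\frac12$ and $a^\kappa(1+aN)\le1$, so Lemma 3.1 gives $\sum d_n\le CR^2$. By monotonicity and (3.3),
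$$2aN\langle\bar x-w,Aw\rangle\le4R^2+2\sum d_n.$$
Finally, $aN=2^{-1/\kappa}N^{\kappa/(1+\kappa)}$, and $\kappa/(1+\kappa)=\min\{1/2,2/p\}$. ∎

### 4.3. Application to $J$-fixed points

A map $T:E\to E^*$ is *$J$-pseudocontractive* if $J-T$ is monotone. A *$J$-fixed point* of $T$ is a solution of $Tx=Jx$ [7].

**Theorem 4.3.** *Let $2\le p\le4$, and let $T:L_p\to L_p^*$ be Lipschitz and $J$-pseudocontractive, with a $J$-fixed point. For nonincreasing acceptably paired sequences,*
$$x_{n+1}=J^{-1}\big((1-\alpha_n-\alpha_n\theta_n)Jx_n+\alpha_nTx_n\big)$$
*converges strongly to the $J$-fixed point of least norm. The statement is false for $p>4$.*

*Proof.* The map $J$ is Lipschitz on $L_p$ for $p\ge2$, by Lemma 2.2(a) applied to $L_p^*$. Apply Corollary 3.6 to $A=J-T$. ∎

## 5. Illustrative examples

**Example 1 (divergence for $p>4$).** Take $A$ and $x_1$ from Theorem 3.5, and $\gamma<1$ as in Theorem 3.3. Let $N_j=2^{2^j}$ for $j\ge0$, let $N_{-1}=0$, and put
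$$\theta_n=(n+1)^{-\kappa/8},\qquad\alpha_n=(\gamma\theta_{N_j})^{1/\kappa}\quad(N_{j-1}<n\le N_j).$$
Then $\alpha_n\ge cn^{-1/4}$, so the block starting at $k$ has length $O(k^{3/8})$. Also $\alpha_n^\kappa\le\gamma\theta_n$ and $\kappa<1$. By Lemma 2.1 the sequences are acceptably paired, and by Theorem 3.3 the iterates are bounded.

On the intervals $(N_{j-1},2N_{j-1}]$ the ratio $\alpha_n^\kappa/\theta_n$ tends uniformly to $0$, and the number of blocks they contain tends to infinity. By Lemma 3.2, a subsequence of $\{x_n\}$ converges to $x^*$. But the ratio equals $\gamma$ at each $N_j$, so $x_n\not\to x^*$ by Theorem 3.5. Thus $\{x_n\}$ has no limit.

**Example 2 (Hammerstein equations outside $[4/3,4]$).** The substitution $[u,v]\mapsto[v,-u]$ preserves the form of (4.1). It exchanges $p$ and $q$, and replaces $(F,K)$ by $(K,-F(-\,\cdot))$. So we may assume $p>4$. We work in $\ell_p^4$; the maps $\pi^*F\pi$ and $\iota K\iota^*$ transfer the example to $L_p$.

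Write $u(j)$ for the $j$-th coordinate of $u$. With $B$ from (3.9) and a constant $\Lambda>0$ chosen below, define
$$Fu=\big(B(u(1),u(2)),\,0,\,u(4)\big)+\big(0,-u(3),u(2),0\big),$$
$$Kv=\big(\Lambda v(1),\,-v(3),\,v(2),\,v(4)-2\big).$$
Both maps are smooth, Lipschitz and monotone. Every zero of $A$ has $u(4)=v(4)=1$, so $x^*=[e_4,e_4]$.

For $\gamma\in(0,1)$ and large $n_0$, take
$$\alpha_n=(n+n_0)^{-1/3},\qquad\theta_n=\alpha_n^\kappa/\gamma.$$
We have $1/\theta_{n+1}-1/\theta_n\le\alpha_n^2$, which gives $\theta_{k(i)}/\theta_{k(i+1)}\le1+2\alpha_{k(i)}$. Since also $\kappa<1$, the sequences are acceptably paired. Moreover, $\sup_i\delta_i\to\gamma^\rho$ as $n_0\to\infty$.

*Rescaling.* Put $\beta=1/(p-1)$ and $\sigma_n=\alpha_n^{1/(p-2)}$. Define $\zeta_n$ and $\psi_n$ by
$$(Ju_n)(1)=\sigma_n^{p-1}\zeta_n,\qquad(J^{-1}v_n)(1)=\sigma_n^\beta\psi_n.$$
Then
$$u_n(1)=\sigma_n\|u_n\|^{1-\beta}\zeta_n^{\langle\beta\rangle},\qquad v_n(1)=\sigma_n\|v_n\|^{2-p}\psi_n^{\langle p-1\rangle}.$$
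The first coordinates of (4.1) become
$$\Big(\frac{\sigma_{n+1}}{\sigma_n}\Big)^{p-1}\zeta_{n+1}=(1-\alpha_n\theta_n)\zeta_n-c_n\zeta_n^{\langle\beta\rangle}+\|v_n\|^{2-p}\psi_n^{\langle p-1\rangle},\tag{5.1}$$
$$\Big(\frac{\sigma_{n+1}}{\sigma_n}\Big)^{\beta}\psi_{n+1}=(1-\alpha_n\theta_n)\psi_n-\alpha_n\sigma_n^{1-\beta}\Big(\Lambda\|v_n\|^{2-p}\psi_n^{\langle p-1\rangle}+\|u_n\|^{1-\beta}\zeta_n^{\langle\beta\rangle}\Big).\tag{5.2}$$
Here $c_n$ is as close to $1$ as we wish when $u_n$ is close enough to $e_4$, independently of $\Lambda$.

*Choice of constants.* The map $\zeta\mapsto\zeta-\zeta^{\langle\beta\rangle}$ interchanges $\pm\zeta_*$, where $\zeta_*=2^{-1/(1-\beta)}$. Its derivative at these points is $1-2\beta\in(0,1)$. So it maps some compact neighbourhood $\mathcal Z\subset[-1,1]\setminus\{0\}$ of $\{\pm\zeta_*\}$ into the interior of $\mathcal Z$.

By (5.1), there is $\varepsilon\in(0,\frac14)$, independent of $\Lambda$ and $\gamma$, such that for large $n_0$
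$$\|[u_n,v_n]-x^*\|\le\varepsilon,\quad|\psi_n|\le\varepsilon,\quad\zeta_n\in\mathcal Z\quad\Longrightarrow\quad\zeta_{n+1}\in\mathcal Z.\tag{5.3}$$
Set $\Lambda=(4/\varepsilon)^{p-1}$. Start from $v_1=e_4$ and $u_1=J^{-1}(e_4+\sigma_1^{p-1}\zeta_*e_1)$; this pair tends to $x^*$ as $n_0\to\infty$. Choose $\gamma$ small and then $n_0$ large. By (3.8) and Lemma 2.2(b), we then have $\|[u_n,v_n]-x^*\|\le\varepsilon$ for all $n$.

*The oscillation persists.* We show by induction that $\zeta_n\in\mathcal Z$ and $|\psi_n|\le\varepsilon$ for all $n$. The first assertion passes from $n$ to $n+1$ by (5.3).

For the second, take $n_0$ so large that $\alpha_n\theta_n\le\frac14$ and the last term of (5.2) has modulus at most $\varepsilon/4$. If $|\psi_n|\ge\varepsilon/2$, the choice of $\Lambda$ makes the large bracket in (5.2) vanish or have the sign of $\psi_n$. If $|\psi_n|<\varepsilon/2$, the right side has modulus at most $3\varepsilon/4$. In both cases the right side has modulus at most $(1-\alpha_n\theta_n)\varepsilon$. Since
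$$(\sigma_{n+1}/\sigma_n)^\beta\ge1-\alpha_n^3\ge1-\alpha_n\theta_n,$$
we get $|\psi_{n+1}|\le\varepsilon$.

*The drift.* As $0\notin\mathcal Z$, it follows that $f(u_n(1))\ge c\sigma_n^2=c\gamma\theta_n$ for some $c>0$. Put $\mu_n=(Ju_n)(2)+(J^{-1}v_n)(3)$. The linear terms cancel in the recursion for $\mu_n$, leaving
$$\mu_{n+1}=(1-\alpha_n\theta_n)\mu_n+\alpha_nf(u_n(1))\ge(1-\alpha_n\theta_n)\mu_n+c\gamma\alpha_n\theta_n.$$
Hence $\liminf\mu_n\ge c\gamma>0$. Convergence to $x^*$ would force $\mu_n\to0$, so $[u_n,v_n]\not\to x^*$.

**Example 3 (irregular steps).** For $p>2$, the assumption that $\alpha_n$ is nonincreasing cannot be dropped from statement 1 of Theorem 1.2. Let $E=\ell_p^2$ and $A=S$, so that $x^*=0$.

Since $\langle x,Sx\rangle=0$, every step satisfies $\|x_{n+1}\|\ge(1-\alpha_n\theta_n)\|x_n\|$. A step from a coordinate axis gives
$$\|x_{n+1}\|^q=\big((1-\alpha_n\theta_n)^q+\alpha_n^q\big)\|x_n\|^q.$$
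Also $\det(Jx_n,Jx_{n+1})=-\alpha_n\|x_n\|^2$. So a small step turns $Jx_n$ clockwise through an angle comparable to $\alpha_n$.

Start at $e_1$, and define $a_j$ by $a_j^q=(j+j_0)^{-1/2}$. During the $j$-th quarter turn use $\theta_n=ca_j^q$. Make the first step $a_j$ and the remaining steps $a_j^2$, shortening the last one so as to land on the next axis. The steps of each quarter turn have a sum between two positive constants. Hence, for small $c$ and large $j_0$, the norm does not decrease from one axis to the next, and $x_n\not\to0$.

Group the quarter turns so that the group starting at $j$ contains $\lceil\sqrt j\,\rceil$ of them. Then (2.2) and (2.3) hold, and the sum in (2.1) is $O(a_j^{2-q})\to0$. So the sequences are acceptably paired.
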